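# A Threshold Theorem for Boltzmann Machines with Imprecise Weights, and Cryptographic Hardness of Their Likelihood-based Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Boltzmann machines with connections among their hidden units can represent very complex distributions, and for that reason can be hard to learn. The known constructions behind both facts use weights that are tuned more finely as the machine grows. We show that fine tuning is unnecessary. Fix a degree bound $\Delta$ and a weight bound $\beta$ with $(\Delta-1)\tanh\beta>1$. There is a constant $\sigma>0$ such that any sampling circuit with $s$ gates can be compiled into a machine with $s\,\mathrm{polylog}(s/\delta)$ units that obeys these bounds. After a fixed blockwise decoding, its visible units follow the law of the circuit to within $\delta$ in total variation, *for every perturbation of all its biases and edge weights by at most $\sigma$*. If $(\Delta-1)\tanh\beta<1$, not even two copies of a fair coin can be emulated. As an application, assume that pseudorandom functions secure against quasi-polynomial circuits exist. Above the threshold, we construct known sparse architectures, with independent uniform priors on known short intervals for the parameters, on which no quasi-polynomial time algorithm finds an accurate sampler or an accurate parameter in the support of the prior. Maximum likelihood and posterior sampling succeed on the same models with polynomially many observations. The main tool is an exact renormalization step for circuits with unnormalized gates.

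## 1 Introduction

A Boltzmann machine (Ackley et al., 1985) is an Ising model in which only some units are observed. Its intractable likelihood has long confined practice to restricted architectures. Chen, Bhadra and Chakraborty (2026) recently proposed a full likelihood method for training machines of arbitrary architecture. They found empirically that connections within a layer improve the fit, and left the representational power of the full machine for theoretical study. Some answers are available when the weights can be set exactly. Machines with hidden units can encode arbitrary circuits and spin systems (Bogdanov et al., 2008; De las Cuevas and Cubitt, 2016; Reinhart and De les Coves, 2026), and related encodings make learning hard in the worst case (Bresler et al., 2018; Goel et al., 2020; Risteski and Vuong, 2026). However, weights in a statistical analysis are estimated, rounded, or drawn from a continuous prior. An error of size $\sigma$ in every weight can change the energy by an amount proportional to the size of the machine, and these constructions give no control over the resulting distribution.

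Existing robustness results do not close this gap. Crosson et al. (2010) protect a spin computer against thermal noise, but keep its couplings exact. Young et al. (2013) use repetition codes to protect a ground state against errors in the couplings, a problem whose severity is quantified by Albash et al. (2019). Protecting a ground state does not preserve the relative probabilities of many states. The hardness of approximating the normalizing constant within an exponential factor (Sly and Sun, 2014) tolerates small constant errors, but it likewise does not determine the distribution. For feedforward networks, Daniely et al. (2023) prove hardness of learning under parameter noise that vanishes polynomially with the dimension. It has therefore remained possible that Boltzmann machines with imprecise weights are both less expressive and easier to train than the worst case suggests.

This article proves a threshold theorem that removes the need for precision. Whenever the bounds on degrees and weights lie beyond the tree uniqueness threshold, a constant precision suffices to emulate any sampling circuit, after blockwise decoding, with polylogarithmic overhead (Theorem 4). Any Boltzmann machine can be emulated in the same sense, at a size polynomial in its number of units and its total weight (Corollary 5). Below the threshold, emulation fails even with exact weights (Theorem 6). Under a standard cryptographic assumption, we then construct architectures on which likelihood-based training is hard *on average* under a product prior, although every parameter is known in advance to within a small constant (Theorem 9 and Corollary 10). To our knowledge, these are the first emulation and learning hardness results for bounded-degree Boltzmann machines that tolerate errors of constant size in all parameters.

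Section 2 defines machines and circuits. Section 3 develops the renormalization step. Sections 4 and 5 apply it to emulation and to training, and Section 6 lists open problems. The longer proofs are in the Supplementary Material.

## 2 Preliminaries

### 2.1 Partially observed Ising models with imprecise weights

A *machine* on a graph $(V,\mathcal E)$ is the law

$$
p_\theta(x)=\frac1{z(\theta)}\exp\Big\{\sum_{j\in V}\theta_jx_j+\sum_{\{j,k\}\in\mathcal E}\theta_{jk}x_jx_k\Big\},\qquad x\in\{-1,1\}^V,
$$

together with a set of visible units. Their marginal law is denoted by $P_\theta$. We identify the bits $0,1$ with the spins $-1,1$. A *$(\Delta,\beta)$-machine* has maximum degree at most $\Delta$ and $\|\theta\|_\infty\le\beta$. The pair $(\Delta,\beta)$ is *supercritical* if $(\Delta-1)\tanh\beta>1$.

For a machine $\theta^0$, the box $\mathcal B(\theta^0,\sigma)$ consists of all $\theta$ on the same graph with $\|\theta-\theta^0\|_\infty\le\sigma$. Every bias and every edge weight may be perturbed simultaneously.

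### 2.2 Sampling circuits and their unnormalized perturbations

A *circuit* is an acyclic network of gates joined by wires. Each wire leaves at most one gate and enters at most one gate. The available gates are:

- NOT, AND and XOR;
- COIN, which produces a fair bit;
- COPY, which duplicates a bit;
- DROP, which discards a bit;
- TEST, which consumes a bit and rejects the run unless that bit is $1$.

A gate $g$ has a transition matrix $T_g$, with rows indexed by outputs and columns by inputs. In particular, $T_{\rm DROP}=(1,1)$ and $T_{\rm TEST}=(0,1)$.

Consider a circuit $\mathcal C$ with $s$ gates, no input wires and $d$ output wires. Composing its gates gives a vector $y$, where $y(x)$ is the probability that all tests pass and the output is $x$. Its *acceptance probability* is $\pi=\sum_xy(x)$, assumed positive, and its law is $P_{\mathcal C}=y/\pi$. A *sampling circuit* has no TEST gates, so that $\pi=1$.

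For a matrix $A$, let $\|A\|$ be the largest $\ell_1$ norm of a column. This norm is submultiplicative, satisfies $\|A\otimes B\|=\|A\|\|B\|$, and equals $1$ on every $T_g$. In matrix identities, $O(\eta)$ is a matrix whose norm is at most an absolute constant times $\eta$, whatever its dimensions. The symbol $\propto$ means equality up to a positive scalar.

An *$\epsilon$-perturbation* of $\mathcal C$ gives each wire a finite alphabet containing $\{0,1\}$, and each gate a real matrix $\tilde T_g$ on these alphabets with $\|\tilde T_g-T_g\|\le\epsilon$. Here and throughout, a matrix defined on smaller alphabets is padded with zeros. The matrices $\tilde T_g$ need not be stochastic or even nonnegative. If $s\epsilon\le1$, expanding their composition $\tilde y$ gives

$$
\|\tilde y-y\|\le(1+\epsilon)^s-1\le2s\epsilon. \tag{1}
$$

We also use the following bound for nonzero nonnegative vectors $u,w$:

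$$
\mathrm{TV}\big(u/\|u\|,\ w/\|w\|\big)\le\|u-w\|/\|w\|. \tag{2}
$$

## 3 A Renormalization Step for Circuits with Unnormalized Gates

Redundancy alone does not protect a distribution. If a fair bit is stored in $b$ copies, then a bias $\sigma$ on each copy acts as a bias $b\sigma$ on the bit. Even random biases accumulate, as in the argument of Imry and Ma (1975). We must therefore hide the logical values from each local term of the energy, in addition to correcting errors.

Encode a bit $x$ by the *block*

$$
(u,u,u,\ u\oplus x,u\oplus x,u\oplus x),
$$

where $u$ is a fair bit. Decode six bits by taking the XOR of the majorities of the two triples. Let $E$ and $D$ be the transition matrices of encoding and decoding. Then $DE=I_2$.

**Proposition 1.** *Let $g$ be a gate with $k$ inputs and $l$ outputs, or the identity map on one bit. There is a circuit $\Gamma_g$ with $k$ input blocks and $l$ output blocks, each of whose wires touches a gate, with the following properties.*

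*(a) Its matrix is $E^{\otimes l}T_gD^{\otimes k}$.*

*(b) If any one gate of $\Gamma_g$ is replaced by an arbitrary real matrix of the same shape, the resulting matrix $\Gamma'$ satisfies $D^{\otimes l}\Gamma'E^{\otimes k}=cT_g$ for a scalar $c$.*

The proof, in Supplementary Section S.1.1, combines the triple redundancy of von Neumann (1956) with masking (Ishai et al., 2003; Trichina, 2003). Part (b) says that a single error changes only the normalizing constant.

Write $R$ for the circuit associated with the identity. Given $\mathcal C$, form its *encoding* $\mathcal C'$ by replacing each gate $g$ with $\Gamma_g$, and each wire with a *chain* of four copies of $R$ in series. Output wires are replaced in this way too. Encoding multiplies the number of gates by at most an absolute constant.

**Proposition 2.** *There are absolute constants $C_0,\epsilon_*>0$ for which the following holds. Let $\tilde y$ be the output vector of an $\epsilon$-perturbation of $\mathcal C'$, with $\epsilon\le\epsilon_*$. Then there are a $C_0\epsilon^2$-perturbation of $\mathcal C$, with output vector $\hat y$, and matrices $B_1,\dots,B_d$, such that*

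$$
\tilde y\propto(B_1\otimes\cdots\otimes B_d)\,\hat y,\qquad B_j=E+O(\epsilon),\qquad DB_j=I_2+O(\epsilon^2).
$$

*The new matrix at $g$ is a fixed function of the perturbed gates in $\Gamma_g$ and in its adjacent chains. The matrix $B_j$ is a fixed function of the perturbed gates in the $j$th output chain.*

Supplementary Section S.1.2 contains the proof.

**Remark 3.1.** Squaring an error parameter by recursive encoding is the scheme behind quantum threshold theorems (Aharonov and Ben-Or, 2008; Aliferis et al., 2006) and circuits that tolerate a constant leakage rate (Ananth et al., 2018). The extra difficulty here is that an error anywhere reweights the entire computation. Proposition 2 handles this by an exact identity, in which the additional wire symbols carry all residual dependence between neighboring gadgets. Enlarged bond spaces play a similar role in the tensor renormalization of Kennedy and Rychkov (2022).

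## 4 Applications to Emulation: The Threshold Theorem

The next result converts machines into perturbed circuits. For $q\in(0,1)$, define the $2^t\times2$ matrix

$$
N_t(\tau,x)=\prod_{i=1}^t\frac{1+q\tau_ix}{2}.
$$

It produces $t$ independent noisy copies of a spin $x$.

**Proposition 3.** *Let $(\Delta,\beta)$ be supercritical. There is $q\in(0,1)$ such that, for every $\epsilon>0$ and integer $t_0\ge1$, the following holds for some $\sigma>0$. Every circuit has a machine $\theta^0$ built from one cell for each gate and one for each wire, with $t_0$ marked units in the cell of each output wire. The cells come from a finite list that does not depend on the circuit. Every $\theta\in\mathcal B(\theta^0,\sigma)$ is a $(\Delta,\beta)$-machine, and the law of its marked units is proportional to*

$$
(W_1\otimes\cdots\otimes W_d)\,\tilde y,\qquad \|W_j-N_{t_0}\|\le\epsilon,
$$

*where $\tilde y$ is the output vector of an $\epsilon$-perturbation of the circuit.*

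*The matrix $\tilde T_g$ is a fixed function of the parameters in the cells of $g$ and its wires. The matrix $W_j$ is a fixed function of those in the $j$th output cell. The bias $\theta_i$ of a marked unit enters only through a factor $e^{\theta_iv_i}$ in row $v$ of the corresponding $W_j$.*

The proof is in Supplementary Section S.1.3. It uses the phase gadgets introduced by Sly (2010), in the form given by Cai et al. (2016). Only gadgets of constant size are needed. We can now state the main result.

**Theorem 4.** *Let $(\Delta,\beta)$ be supercritical. There are constants $\sigma,C>0$ depending only on $(\Delta,\beta)$, and an absolute constant $a$, with the following property. Let $\mathcal C$ have $s$ gates, $d$ outputs and acceptance probability $\pi$. Let $\delta\in(0,1/2)$ and put $\lambda=\log\{2s/(\pi\delta)\}$.*

*There is a machine $\theta^0$ with at most $Cs\lambda^a$ units, whose visible units form blocks $\mathbf v_1,\dots,\mathbf v_d$ of a common length at most $C\lambda^3$. There is also a formula $\psi$ of majorities and XORs, independent of $\theta$, such that every $\theta\in\mathcal B(\theta^0,\sigma)$ is a $(\Delta,\beta)$-machine and*

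$$
\mathrm{TV}\Big(\mathrm{Law}_\theta\{\psi(\mathbf v_1),\dots,\psi(\mathbf v_d)\},\ P_{\mathcal C}\Big)\le\delta .
$$

**Proof.** Encode $\mathcal C$ a total of $L$ times. Apply Proposition 3 to the result, with a small absolute constant $\epsilon$. Choose $t_0$ odd and so large that the majority of $t_0$ noisy copies is wrong with probability at most $\epsilon$. Declare the marked units visible.

Take the majority of each group of $t_0$ marked units. This replaces $W_j$ by $I_2+O(\epsilon)$, which we absorb into the gate producing the $j$th output. A gate has at most two outputs. The law of these majorities is therefore proportional to the output vector of an $\epsilon_0$-perturbation, with $\epsilon_0=O(\epsilon)$.

Now apply $D$ to each block of six outputs. Use Proposition 2, and absorb each $DB_j$ into the gate producing the corresponding output. This removes one level of encoding and replaces the error $\epsilon_i$ by $\epsilon_{i+1}=C_1\epsilon_i^2$, for an absolute constant $C_1\ge1$. Choose $\epsilon$ so that $\epsilon_0\le\min\{\epsilon_*,1/(2C_1)\}$. Then $\epsilon_L\le2^{-2^L}$.

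Let $\psi$ be the composition of all these decoding steps. The decoded law is proportional to the output vector of an $\epsilon_L$-perturbation of $\mathcal C$. By (1) and (2), its distance from $P_{\mathcal C}$ is at most $\delta$ once $2^{-2^L}\le\pi\delta/(2s)$. The least such $L$ has $2^L=O(\lambda)$. The machine has $O(se^{O(L)})$ units, and each block has length $t_06^L=O(\lambda^3)$. ∎

Chen et al. (2026, Section S.2) describe an accept–reject sampler that proposes from an independence model. Such a sampler may accept with exponentially small probability. Since Theorem 4 depends only on $\log(1/\pi)$, it can still be compiled efficiently.

**Corollary 5.** *Let $(\Delta,\beta)$ be supercritical. Let $\theta^*$ be any machine, possibly dense, with $m$ units and $\|\theta^*\|_1\le w$. Its visible law can be emulated to within $\delta$ in the sense of Theorem 4, with the same $\sigma$, using $\mathrm{poly}(m,w,\log(1/\delta))$ units.*

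**Proof.** Write the exponent of the target as $\sum_\alpha\theta^*_\alpha\chi_\alpha(x)$, a sum of at most $m^2$ monomial terms. Draw $x$ uniformly. For each $\alpha$ with $\theta^*_\alpha\chi_\alpha(x)<0$, accept independently with probability $e^{-2|\theta^*_\alpha|}$. The accepted law is $p_{\theta^*}$.

Round these probabilities up to multiples of $2^{-k}$, where $k=\lceil3w+\log_2(4m^2/\delta)\rceil$. This multiplies the weight of each $x$ by a factor in $[1,e^{\delta/4}]$. The resulting circuit has $O(m^2k)$ gates and $\pi\ge e^{-2w}$. Drop the hidden coordinates and apply Theorem 4 with $\delta/2$. ∎

The condition on $(\Delta,\beta)$ is sharp, apart from the boundary case.

**Theorem 6.** *Suppose $(\Delta-1)\tanh\beta<1$. There is $c=c(\Delta,\beta)>0$ such that the following holds for every $(\Delta,\beta)$-machine. If $f$ and $g$ are Boolean functions of disjoint sets of units, then the law of $(f,g)$ is at total variation distance at least $c$ from the uniform law on $\{00,11\}$.*

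This follows from known factorization inequalities, as shown in Supplementary Section S.1.4.

**Remark 4.1.** The blocks in Theorem 4 cannot have bounded length. In a $(\Delta,\beta)$-machine, every configuration of $2b$ units has probability at least $e^{-O(b)}$. Emulating two copies of a fair coin to within $\delta$ therefore requires blocks of length $b=\Omega(\log(1/\delta))$.

## 5 Applications to Likelihood-based Training

A learner sees the visible units themselves, and these may reveal more than their decoded values. We therefore need a version of the construction that describes their entire law.

**Proposition 7.** *Let $(\Delta,\beta)$ be supercritical, let $q$ be as in Proposition 3, and let $0<\xi\le(1-q)/4$. There is $\sigma_0>0$ with the following property. For every circuit and every $\delta\in(0,1/2)$, there is a machine $\theta^0$ with $\mathrm{poly}(s,\log\{1/(\pi\delta)\})$ units and one marked unit $j$ for each output. Every $\theta\in\mathcal B(\theta^0,\sigma_0)$ is a $(\Delta,\beta)$-machine, and the law of its marked units is within $\delta$ in total variation of*

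$$
Q_\theta(v)\propto\sum_xy(x)\prod_{j=1}^dK_j(v_j,x_j). \tag{3}
$$

*The $2\times2$ matrices $K_j$ have these properties.*

*(a) $\|K_j-N_1\|\le\xi$. In particular, all their entries are positive.*

*(b) $K_j=K(\theta_{I_j})$ for a common function $K$ and disjoint coordinate sets $I_j$. The restrictions $\theta^0_{I_j}$ are identical.*

*(c) The bias of the marked unit $j$ belongs to $I_j$, and enters $K_j(v,x)$ only through a factor $e^{\theta_jv}$.*

*(d) Given $\theta$, each $K_j$ can be computed to accuracy $\rho$ in time $\exp\{\mathrm{polylog}(1/\rho)\}$ times a polynomial in the input size.*

A proof appears in Supplementary Section S.1.5. The perturbation now acts only as independent noise and a weak field at each output. We shall use these fields to generate a secret key, so that the center $\theta^0$ can be public. A quantity is *quasi-polynomial* in $r$ if it is at most $\exp(\log^cr)$ for some fixed $c$ and all large $r$.

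**Assumption 8 (Pseudorandom functions).** *There are polynomial time computable functions $F_k:\{0,1\}^r\to\{0,1\}^r$, indexed by $k\in\{0,1\}^r$, with the following property. Every sequence of oracle circuits of quasi-polynomial size has advantage $o(1)$ in distinguishing $F_k$, for uniform $k$, from a uniformly random function.*

This holds if one-way functions with quasi-polynomial security against circuits exist (Goldreich et al., 1986; Håstad et al., 1999).

**Theorem 9.** *Let $(\Delta,\beta)$ be supercritical and let Assumption 8 hold. There are $\sigma_0>0$ and polynomial time constructible machines $\theta^0_p$, with $p$ visible and at most $p$ hidden units, such that the following holds for every fixed $\sigma\in(0,\sigma_0]$.*

*The box $\mathcal B_p=\mathcal B(\theta^0_p,\sigma)$ consists of $(\Delta,\beta)$-machines. Draw $\theta$ uniformly from $\mathcal B_p$. Give a randomized algorithm the graph, $\theta^0_p$, $\sigma$, and independent observations from $P_\theta$. Suppose it runs in time quasi-polynomial in $p$ and returns either a sampling circuit or a point of $\mathcal B_p$. Let $\hat P$ be the visible law specified by its answer. Then*

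$$
\mathrm{TV}(\hat P,P_\theta)\longrightarrow1\quad\text{in probability as }p\to\infty .
$$

The proof is in Supplementary Section S.1.6. The use of pseudorandom functions against distribution learning goes back to Kearns et al. (1994). Obtaining a key from uncontrolled disorder is the idea behind physical one-way functions (Pappu et al., 2002).

The obstruction is computational. Let $\ell(\theta')=\sum_{i=1}^n\log P_{\theta'}(\mathbf v_i)$ be the log-likelihood of the observations.

**Corollary 10.** *In the setting of Theorem 9, take $n=p^c$ for a fixed integer $c\ge2$, and define*

$$
\mathrm{gap}(\hat\theta)=n^{-1}\Big\{\max_{\theta'\in\mathcal B_p}\ell(\theta')-\ell(\hat\theta)\Big\}.
$$

*(a) If $\hat\theta$ is a maximum likelihood estimate over $\mathcal B_p$, or a draw from the posterior, then $\mathrm{gap}(\hat\theta)\to0$ and $\mathrm{TV}(P_{\hat\theta},P_\theta)\to0$ in probability.*

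*(b) If $\hat\theta\in\mathcal B_p$ is computed in quasi-polynomial time, then $\mathrm{gap}(\hat\theta)\to\infty$ in probability.*

Supplementary Section S.1.7 gives the proof.

**Remark 5.1.** Part (b) covers projected gradient ascent, Monte Carlo EM and constrained Hamiltonian Monte Carlo on $\mathcal B_p$, with any estimator of the normalizing constant, as long as the total running time is quasi-polynomial. The model is correctly specified, and the starting point $\theta^0_p$ is within $\sigma$ of the truth in every coordinate.

**Remark 5.2.** Hidden units are essential for Corollary 10. The parameters of a fully observed $(\Delta,\beta)$-machine can be estimated to inverse polynomial accuracy in polynomial time, for every fixed $\Delta$ and $\beta$ (Klivans and Meka, 2017). Nor is simulation from the model the obstacle. The proof of Theorem 9 shows that, given any $\theta\in\mathcal B_p$, one can sample from $P_\theta$ to within $o(1)$ in quasi-polynomial time.

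## 6 Conclusions and Future Works

Beyond the tree uniqueness threshold, sparse Boltzmann machines retain their representational power, after decoding, when all weights have only constant precision. Under Assumption 8, they also remain hard to train for suitable architectures and product priors.

Several questions are left open. First, our tolerance $\sigma$ is very small, and we have not optimized it or the exponent $a$. Second, the perturbations do not add new edges, and it would be useful to allow weak couplings between arbitrary pairs. Third, Theorem 4 concerns the equilibrium law and gives no bound on the mixing time of a Gibbs sampler. Finally, Theorem 9 uses designed architectures. It does not settle the complexity of training on a random graph or a lattice.

# Supplementary Material

## S.1 Proofs

### S.1.1 Proof of Proposition 1

We first treat the identity, NOT, XOR, AND, COPY and DROP.

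**Masking.** A *sharing* of $x$ is a pair with $x_1\oplus x_2=x$. Define a masked circuit for each gate as follows. The identity does nothing, and NOT negates the first share. XOR, COPY and DROP act separately on the first shares and on the second shares. For AND, toss a coin $u$ and return the shares

$$
u,\qquad(((u\oplus x_1y_1)\oplus x_1y_2)\oplus x_2y_1)\oplus x_2y_2 ,
$$

computed in the order shown. In every case, finish by *refreshing* each output: toss a new coin and add it to both shares. These circuits have two properties.

1. For all values of the input shares and coins, the outputs are sharings of the correct bits. Given the input shares, they are independent uniform sharings of those bits.
2. If the inputs are independent uniform sharings of fixed bits, then the tuple read by any one gate has a law that does not depend on those bits.

The first is immediate. For the second, a gate reads one of the following:

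- a single share or coin;
- one share from each of two different inputs;
- a product $x_iy_j$ and a partial sum containing $u$, the latter being uniform and independent of all input shares;
- an unrefreshed output share, which is uniform, and a new coin.

**Triplication.** A *voter* has three inputs and three outputs. It splits each input into three, using a separate splitter for each input. It then computes the majority three times, using separate subcircuits. A *broadcast* tosses a coin, splits it into three, and applies a voter.

To form $\Gamma_g$, pass each input triple through a voter. Then run three parallel copies of the masked circuit, called *rails*. Each coin of the masked circuit is supplied to the three rails by one broadcast. On arbitrary inputs, the voters give all rails the same sharing of the decoded input. Property 1 now proves (a).

For (b), linearity allows us to take the replacement matrix to be a matrix unit. The faulty gate then rejects unless it reads a prescribed tuple, and otherwise writes another prescribed tuple. Feed the circuit independent encodings of fixed bits. Nothing upstream of the faulty gate is altered. If it lies on a rail, property 2 shows that its acceptance probability $c$ does not depend on the input bits. Otherwise it reads a function of a single share or coin, and the same conclusion holds.

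Whenever it accepts, the decoded outputs are correct:

- A fault on a rail, or in one majority subcircuit of a voter, affects only one rail.
- A fault in a splitter of a voter corrupts at most one input of each majority, and so has no effect.
- A fault in a broadcast before its voter leaves all rails with the same value of that coin. Property 1 applies for either value.

Hence $D^{\otimes l}\Gamma'E^{\otimes k}=cT_g$.

**COIN.** Use two independent broadcasts, one for each triple. This gives (a). A fault affects only one broadcast. The other contributes an independent fair bit to the decoded XOR, which gives (b).

**TEST.** Copy each of the six input wires. Send each resulting block through its own circuit for $D$, followed by TEST. This gives (a). Suppose the input encodes $0$. A fault in a copy gate corrupts at most one wire in each block, so both tests reject. A fault in either later branch leaves the other test to reject. Thus $\Gamma'E$ is a multiple of $(0,1)$. ∎

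### S.1.2 Proof of Proposition 2

**Step 1: First order errors are scalar.** Say that a matrix $X$ from $k$ blocks to $l$ blocks *tracks* $T$ if

$$
X=E^{\otimes l}TD^{\otimes k}+F,\qquad F=O(\epsilon),\qquad D^{\otimes l}FE^{\otimes k}=cT+O(\epsilon^2)
$$

for a scalar $c=O(\epsilon)$.

Each perturbed gadget $\tilde\Gamma_g$ tracks $T_g$. Indeed, expand it in the differences $\tilde T_h-T_h$ of its boundedly many gates. The term of order zero is given by Proposition 1(a). The terms of order at least two sum to $O(\epsilon^2)$. Consider a first order term, composed with $D^{\otimes l}$ and $E^{\otimes k}$. Every wire of the exceptional gate is attached to a zero-padded matrix, so only the binary entries of $\tilde T_h-T_h$ contribute. Proposition 1(b) therefore applies.

Tracking is preserved by products of a bounded number of factors. If $X_i$ tracks $T_i$ and $\|T_i\|\le1$, then, suppressing tensor powers and using $DE=I$,

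$$
\begin{aligned}
DX_2X_1E&=T_2T_1+T_2(DF_1E)+(DF_2E)T_1+O(\epsilon^2)\\
&=(1+c_1+c_2)T_2T_1+O(\epsilon^2).
\end{aligned}
$$

The same expansion applies to tensor products.

**Step 2: Cutting a chain.** Let $R_1,\dots,R_4$ be the perturbed copies of $R$ in the chain of a wire $e$. Put $\Pi=ED$ and write $R_i=\Pi+F_i$. Since $D(I-\Pi)=0$ and $(I-\Pi)E=0$,

$$
R_2R_1=(R_2E)(DR_1)+S,\qquad R_4R_3=(R_4E)(DR_3)+S',
$$

where $S=F_2(I-\Pi)F_1$ and $S'=F_4(I-\Pi)F_3$. Both are $O(\epsilon^2)$.

By Step 1, the $2\times2$ matrix $G=DR_3R_2E$ equals $cI_2+O(\epsilon^2)$, with $c=1+O(\epsilon)$. It is invertible for small $\epsilon$. Define

$$
\Pi'=R_2E\,G^{-1}DR_3 .
$$

Then $\Pi'=O(1)$, $(I-\Pi')R_2E=0$ and $DR_3(I-\Pi')=0$. Inserting $\Pi'+(I-\Pi')$ in the middle of the chain gives the exact identity

$$
R_4R_3R_2R_1=(R_4R_3R_2E)\,G^{-1}(DR_3R_2R_1)+S'(I-\Pi')S .
$$

Thus $R_4R_3R_2R_1=B_eA_e$, where

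$$
A_e=\begin{pmatrix}G^{-1}DR_3R_2R_1\\ (I-\Pi')S\end{pmatrix},\qquad
B_e=\begin{pmatrix}R_4R_3R_2E&\ S'\end{pmatrix}. \tag{S.1}
$$

The new alphabet of $e$ is the disjoint union of $\{0,1\}$ and the alphabet of the block between $R_2$ and $R_3$. The parts of $A_e$ and $B_e$ indexed by the additional symbols are $O(\epsilon^2)$.

**Step 3: The new gates.** Set

$$
X_g=\Big(\bigotimes_{e\text{ leaving }g}A_e\Big)\,\tilde\Gamma_g\,\Big(\bigotimes_{e\text{ entering }g}B_e\Big).
$$

Composing the $X_g$ according to $\mathcal C$, and applying $B_e$ at each output, reproduces $\tilde y$ exactly.

The part of $X_g$ involving an additional symbol is $O(\epsilon^2)$. Its binary part has the form $(\bigotimes_eG_e^{-1})D^{\otimes l}YE^{\otimes k}$. Here $Y$ is $\tilde\Gamma_g$ with three perturbed copies of $R$ attached to each input and output. By Step 1, $Y$ tracks $T_g$. Each $G_e^{-1}$ is a scalar matrix up to $O(\epsilon^2)$. Therefore

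$$
X_g=c_gT_g+O(\epsilon^2),\qquad c_g=1+O(\epsilon).
$$

For definiteness, take $c_g$ to be the ratio of $X_g$ to $T_g$ at a fixed nonzero entry of $T_g$. It is positive for small $\epsilon$. The matrices $X_g/c_g$ form the required perturbation of $\mathcal C$.

Finally, (S.1) and Step 1 give $B_e=E+O(\epsilon)$ and $DB_e=cI_2+O(\epsilon^2)$, with $c=1+O(\epsilon)$. For each output wire, divide $B_e$ by the $(0,0)$ entry of $DB_e$ to obtain $B_j$. The stated locality is evident from the formulas. ∎

### S.1.3 Proof of Proposition 3

Choose $\beta'<\beta$ such that $(\Delta,\beta')$ is supercritical and $e^{-2\beta'}$ is rational. We use the following consequence of Cai et al. (2016, Definitions 6–7 and Lemma 9).

> There is $q\in(0,1)$ such that, for every $t$ and $\eta>0$, there is a graph $\mathcal H$ of maximum degree at most $\Delta$ with $2t$ *terminals* of degree at most $\Delta-1$. With edge weights $-\beta'$ and zero biases, the law of the terminals is within $\eta$ in total variation of $\frac12\sum_{x=\pm1}N_{2t}(\cdot,x)$.

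To obtain this form, set both of their edge parameters to $e^{-2\beta'}$ and their activity to $1$. Their non-uniqueness condition $e^{-2\beta'}<(\Delta-2)/\Delta$ is then supercriticality. Keep only their positive terminals. Their result approximates the law of these terminals by an equal mixture of two product laws, with success probabilities $0<q^-<q^+<1$. Spin flip symmetry forces $q^-+q^+=1$, and we take $q=q^+-q^-$.

**Step 1: An Ising model for each gate.** We use the device of Le Roux and Bengio (2008). Regard $T_g$ as a function of its $k\le3$ wire spins $x$. For each $a$ with $T_g(a)>0$, introduce an auxiliary spin $u_a$. Add $(1+u_a)l_a(x)$ to the exponent, where

$$
2l_a(x)=\log\{T_g(a)/\alpha\}+M(\langle a,x\rangle-k).
$$

Summing over the auxiliary spins gives $\prod_a(1+e^{2l_a(x)})$, which tends to $1+T_g(x)/\alpha$ as $M\to\infty$. Take $\alpha$ small and then $M$ large. The sum is then proportional to a matrix $T_g^*$ with $\|T_g^*-T_g\|\le\epsilon/3$.

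**Step 2: Bounded degrees and weights.** Replace each wire spin and each auxiliary spin by a copy of $\mathcal H$. Suppose for the moment that the terminals have exactly the mixture law, with mixture index $x$ representing the spin.

Join terminals of two different copies by a *link* of weight $w$. Given their indices $x,x'$, this contributes a factor proportional to

$$
1+q^2\tanh(w)\,xx'\ \propto\ \exp\{\operatorname{artanh}(q^2\tanh w)\,xx'\}.
$$

Similarly, link a terminal to a new pendant unit of bias $\beta'$. This contributes a factor proportional to $1+q\tanh(\beta')\tanh(w)\,x$. Links using distinct terminals contribute independent factors. Finitely many links with $|w|\le\beta'$ therefore realize each coupling and field of Step 1 exactly.

Choose $t\ge t_0$ large enough to supply distinct terminals for all links of any one gate. In the copy of $\mathcal H$ for a wire, reserve $t$ terminals for its source and $t$ for its target. For an output wire, mark $t_0$ of the latter. All degrees are at most $\Delta$. The cell of a wire is its copy of $\mathcal H$. The cell of a gate consists of its auxiliary copies, pendant units and links.

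**Step 3: The perturbed circuit.** Now use the true terminal laws and any $\theta\in\mathcal B(\theta^0,\sigma)$. Set the marked biases aside.

For a wire $e$, let $\Lambda_e$ be twice the joint probability matrix of its target and source terminals, computed in the isolated cell. With $N=N_t$, write

$$
\Lambda_e=NN^{\mathsf T}+J_e .
$$

For a gate $g$, average the exponential of its link terms over its isolated auxiliary copies and pendant units. This gives a matrix $\Psi_g$ indexed by the terminals of its wires. Scale it by the constant for which

$$
(N^{\mathsf T})^{\otimes l}\,\Psi_g\,N^{\otimes k}=T_g^* \tag{S.2}
$$

in the idealized setting of Step 2. Here $k,l$ are the numbers of inputs and outputs. Provided $\sigma\le\beta-\beta'$, the norm of $\Psi_g$ is bounded by a constant independent of $\eta$ and $\mathcal H$.

For $\zeta>0$, factor $\Lambda_e=B_eA_e$ with

$$
A_e=\begin{pmatrix}N^{\mathsf T}\\ \zeta I\end{pmatrix},\qquad B_e=\begin{pmatrix}N&\ \zeta^{-1}J_e\end{pmatrix}.
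$$

Define $\tilde T_g=(\bigotimes_{\rm out}A_e)\Psi_g(\bigotimes_{\rm in}B_e)$. For the $j$th output wire, obtain $W_j$ from $B_e$ by summing over the unmarked terminals and restoring the marked bias factors. By construction, the law of the marked units is proportional to $(\bigotimes_jW_j)\tilde y$. The locality claims also hold.

It remains to choose the constants. If $\|J_e\|\le\zeta^2$, then the parts of $\tilde T_g$ and $W_j$ involving additional symbols have norm at most $C\zeta$. This $C$ does not depend on $\eta$ or $\mathcal H$. First fix $\zeta$ so that $C\zeta\le\epsilon/3$. Next choose $\eta$ small, and fix $\mathcal H$. Finally choose $\sigma$ small.

Each terminal law is within $\eta+O(\sigma\Delta|\mathcal H|)$ of the ideal mixture. These choices can therefore ensure that $\|J_e\|\le\zeta^2$, that (S.2) holds up to error $\epsilon/3$, and that the marked biases change $W_j$ by at most $\epsilon/3$. This proves the required bounds. None of the choices depends on the circuit. After halving $\sigma$, the parameters of the cells may also be taken rational. ∎

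### S.1.4 Proof of Theorem 6

We use the block factorization theorem of Blanca et al. (2022), in the following form. Consider an Ising model of maximum degree $\Delta$. Suppose that, under every conditioning on a set of spins, each remaining spin takes either value with probability at least $b$. Suppose also that the influence matrix of the remaining spins,

$$
\mathbb P(x_k=1\mid x_j=1)-\mathbb P(x_k=1\mid x_j=-1),
$$

always has largest eigenvalue at most $\eta$. Then there is $C=C(\Delta,b,\eta)$ such that, for every set $A$ of units and every $F\ge0$,

$$
\mathrm{Ent}(F)\le C\{\mathbb E\,\mathrm{Ent}(F\mid x_A)+\mathbb E\,\mathrm{Ent}(F\mid x_{A^c})\}. \tag{S.3}
$$

The marginal bound holds for all $(\Delta,\beta)$-machines. The influence bound is standard (Weitz, 2006; Chen, Liu and Vigoda, 2020), and we recall its derivation. Absorb the conditioning into the fields $h$, and let $L_j$ be half the log-odds of $x_j$. Telescoping over the edges at $j$ gives

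$$
L_j=h_j+\sum_{k\sim j}\operatorname{artanh}(\tanh\theta_{jk}\tanh L'_k).
$$

Here $L'_k$ is half the log-odds of $x_k$ in a model with $j$ deleted and with fields shifted by constants. Each summand is $\tanh\beta$-Lipschitz in $L'_k$. After the first step, each vertex in the recursion has at most $\Delta-1$ remaining neighbors. Hence

$$
\|\nabla_hL_j\|_1\le1+\frac{\Delta\tanh\beta}{1-(\Delta-1)\tanh\beta}.
$$

The vector $\nabla_hL_j$ is row $j$ of the influence matrix, so its eigenvalues are bounded as required.

Let $A$ be the set of units on which $f$ depends. Apply (S.3) to $1+uf$ and let $u\to0$. Since $g$ is a function of $x_{A^c}$,

$$
\mathrm{Var}(f)\le C\,\mathbb E\,\mathrm{Var}(f\mid x_{A^c})\le C\,\mathbb P(f\ne g).
$$

If the total variation distance in the theorem is $\delta$, this gives $1/4-\delta^2\le C\delta$. Thus $\delta$ is bounded below. ∎

### S.1.5 Proof of Proposition 7

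**Construction.** Put $\mathcal C_0=\mathcal C$. Obtain $\mathcal C_{l+1}$ by encoding $\mathcal C_l$ and attaching a circuit for $D$ to each output block. Every $\mathcal C_l$ has $d$ outputs. Apply Proposition 3 to $\mathcal C_L$, with $t_0=1$ and a small error $\epsilon_0$.

Apply Proposition 2 repeatedly, with $\epsilon_{i+1}=C_0\epsilon_i^2$. At step $i$, combine $B_j$ with the perturbed decoder following it. This gives

$$
M_{j,i}=\{D+O(\epsilon_i)\}\{E+O(\epsilon_i)\}=I_2+O(\epsilon_i).
$$

The law of the marked units is thus proportional to $(\bigotimes_j\bar K_j)\hat y$, where

$$
\bar K_j=W_jM_{j,0}\cdots M_{j,L-1} \tag{S.4}
$$

and $\hat y$ comes from an $\epsilon_L$-perturbation of $\mathcal C$. For small $\epsilon_0$, we have $\epsilon_i\le2^{-2^i}$ and $\sum_i\epsilon_i\le2\epsilon_0$. We may therefore choose $\epsilon_0$ so that $\|\bar K_j-N_1\|\le\xi$ for every $L$. Let $K_j$ consist of the two binary columns of $\bar K_j$. Properties (a) and (c) follow.

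Since $\xi\le1/4$, inequality (1) gives

$$
\Big\|\Big(\bigotimes_j\bar K_j\Big)(\hat y-y)\Big\|\le(5/4)^d\,2s\epsilon_L,\qquad
\Big\|\Big(\bigotimes_jK_j\Big)y\Big\|\ge(3/4)^d\pi .
$$

By (2), the error in (3) is at most $2^{d+1}s\epsilon_L/\pi$. This is at most $\delta$ for some $L$ with $2^L=O(d+\log\{s/(\pi\delta)\})$. As $d\le2s$, the size is polynomial as claimed.

**Property (b).** Define a set $\mathcal O_{j,l}$ of gates and wires of $\mathcal C_l$ recursively. The set $\mathcal O_{j,0}$ contains only the $j$th output wire. The set $\mathcal O_{j,l+1}$ consists of the gadgets and chains replacing members of $\mathcal O_{j,l}$, together with the new $j$th decoder. A chain includes the wires at both its ends.

By induction, these sets are disjoint and isomorphic as $j$ varies. Moreover, every wire touching a gate of $\mathcal O_{j,l}$ belongs to $\mathcal O_{j,l}$. By the locality in Proposition 2, the renormalized gates of $\mathcal O_{j,l}$ depend only on the gates of $\mathcal O_{j,l+1}$. By the locality in Proposition 3, every factor in (S.4) is then a fixed function of the parameters in the cells of $\mathcal O_{j,L}$. Take these coordinates as $I_j$.

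**Property (d).** Replacing the factors $M_{j,i},M_{j,i+1},\dots$ in (S.4) by $I_2$ changes $K_j$ by $O(\epsilon_i)$. It suffices to retain $i$ factors, where $2^i=O(\log(1/\rho))$. These depend on $e^{O(i)}$ cells.

One renormalization step takes alphabets of size at most $b$ to alphabets of size at most $2+b^6$. All matrices involved therefore have dimensions $\exp\{O(6^i)\}$. Each step uses a bounded number of sums, products, tensor products and inverses, and only scalars and $2\times2$ matrices close to the identity are inverted. Each step is thus Lipschitz with an absolute constant. Direct evaluation with $\mathrm{polylog}(1/\rho)$ digits proves (d). ∎

### S.1.6 Proof of Theorem 9

**Step 1: The machine.** Let $r$ be large and put $\gamma=2^{-\lfloor\log_2r\rfloor}$, so that $1/r\le\gamma<2/r$. Let $f_k(z)$ be the indicator that the first $\lfloor\log_2r\rfloor$ bits of $F_k(z)$ vanish. If $F_k$ is replaced by a random function, these indicators become independent Bernoulli$(\gamma)$ variables.

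Let $b$ be the least odd integer with $b\ge16q^{-2}\log r$. Consider the circuit that draws $k,z\in\{0,1\}^r$ uniformly and accepts with probability $\max\{f_k(z),\gamma^2\}$. For each $i\le r$, it outputs:

- $b$ copies of $z_i$;
- $r^6$ copies of $k_i$;
- $r^6$ copies of the negation of $k_i$.

Its acceptance probability is at least $\gamma^2$. Apply Proposition 7 with

$$
\delta=2^{-r},\qquad\xi=\min\{(1-q)/4,\ q^2/140\}.
$$

Declare only the marked units for the copies of $z$ visible. The machine has at most $r^c$ units for a fixed $c$, and can be built in polynomial time. Given $p$, take $r=\lfloor p^{1/c}\rfloor$ and add isolated visible units, with biases centered at zero, until there are $p$ visible units.

In spin notation, write $\sum_vK_j(v,x)\propto e^{h_jx}$. Then $|h_j|\le2\xi$. Normalizing the columns of $K_j$ gives a channel satisfying

$$
x\,\mathbb E(v\mid x)\ge\frac{q-\xi}{1+\xi}\ge\frac q2 . \tag{S.5}
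$$

By (3), $P_\theta$ is within $2^{-r}$ of the law generated as follows. Draw $(k,z)$ with probability proportional to

$$
\mu(k)\,\nu(z)\,\max\{f_k(z),\gamma^2\}. \tag{S.6}
$$

Pass the copies of $z$ through their channels independently, and append the isolated units. Here $\mu$ and $\nu$ are product laws. The field of $\mu$ at $k_i$ is

$$
H_i=\sum_{l=1}^{r^6}(h_{il}-h'_{il}),
$$

where $h_{il}$ and $h'_{il}$ belong to the copies of $k_i$ and of its negation.

For large $r$, each field of $\nu$ has absolute value at most $2\xi b\le\frac14\log r$. Hence

$$
\max_z\nu(z)\le\big(1-\tfrac12r^{-1/2}\big)^r\le e^{-\sqrt r/2}. \tag{S.7}
$$

Let $\hat z(v)$ be the vector of majorities of the visible groups. By (S.5) and Hoeffding's inequality, for every $z$,

$$
\mathbb P\{\hat z(v)\ne z\mid z\}\le re^{-bq^2/8}\le1/r . \tag{S.8}
$$

**Step 2: A point of the box yields a sampler.** Given any $\hat\theta\in\mathcal B_p$, compute its $d$ matrices $K_j$ to accuracy $1/(rd)$. By Proposition 7(d), this takes quasi-polynomial time. Their entries are bounded below, so the resulting law (3) changes by $O(1/r)$ in total variation. The law (S.6) can be sampled by rejection from $\mu\otimes\nu$, with acceptance probability at least $\gamma^2$.

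We obtain a sampling circuit whose law is within $o(1)$ of $P_{\hat\theta}$, uniformly over the box. It therefore suffices to treat algorithms that return a sampling circuit.

**Step 3: The perturbation selects a uniform key.** Let $\theta$ be uniform on $\mathcal B_p$. By Proposition 7(b), the $h_j$ are independent and identically distributed. By Proposition 7(c) and (S.5),

$$
\frac{\partial h_j}{\partial\theta_j}=\frac12\{\mathbb E(v\mid x=1)-\mathbb E(v\mid x=-1)\}\ge\frac q2 .
$$

Thus $h_j$ has no atoms, and its variance is at least $q^2\sigma^2/12$. The $H_i$ are independent, symmetric and atomless. Consequently $k^*=(\operatorname{sign}H_i)_{i\le r}$ is a uniform key.

Let $\omega$ collect the matrices $K_j$ of the visible units and the biases of the isolated units. The sets $I_j$ are disjoint, so $\omega$ is independent of $k^*$.

The Berry–Esseen theorem gives $\mathbb P(|H_i|\le r)=O(r^{-2})$, with a constant depending on $q$ and $\sigma$. With probability $1-O(1/r)$, we therefore have $|H_i|>r$ for all $i$. On this event, (S.6) gives mass at most $\gamma^{-2}re^{-2r}$ to $\{k\ne k^*\}$.

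For a Boolean function $f$, let $P_{f,\omega}$ be the visible law obtained by drawing $z$ with probability proportional to $\nu(z)\max\{f(z),\gamma^2\}$ and then proceeding as in Step 1. We have shown that, with probability $1-o(1)$,

$$
\mathrm{TV}(P_\theta,P_{f_{k^*},\omega})\le2^{1-r}. \tag{S.9}
$$

The algorithm reads a quasi-polynomial number $n$ of observations, so $n2^{1-r}\to0$. It remains to prove, uniformly in $\omega$, that the algorithm fails when $k$ is uniform and the data come from $P_{f_k,\omega}$.

**Step 4: The reduction.** Fix any sequence of values of $\omega$. Supply them to an oracle circuit as advice, to $r$ binary digits. With oracle access to $f$, the circuit generates $n$ observations from $P_{f,\omega}$ by rejection, using at most $r^3$ proposals for each. Rounding and truncation cause a total error $o(1)$.

Let $\mathcal S$ be the set of points queried. Run the algorithm on these observations to obtain $\hat P$, and define

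$$
\mathcal A=\{v:\ \hat z(v)\notin\mathcal S,\ f(\hat z(v))=1\}.
$$

The circuit can draw one point from $\hat P$ and test whether it lies in $\mathcal A$. If $f$ has independent Bernoulli$(\gamma)$ values, this happens with probability at most $\gamma$. Assumption 8 therefore gives, for $f=f_k$,

$$
\mathbb E\,\hat P(\mathcal A)\le\gamma+o(1). \tag{S.10}
$$

Now consider a fresh draw from $P_{f,\omega}$, with underlying accepted point $z$. By (S.8), decoding fails with probability at most $1/r$. By (S.7),

$$
\mathbb P(z\in\mathcal S)\le nr^3\gamma^{-2}e^{-\sqrt r/2}=o(1).
$$

We also have $\mathbb P\{f(z)=0\}=o(1)$. For random $f$, the variable $\nu(f=1)$ has mean $\gamma$ and variance at most $\max_z\nu(z)$. It therefore exceeds $\gamma/2$ with probability $1-o(1)$. In that case the accepted point has $f(z)=0$ with probability at most $2\gamma$. Drawing an accepted point and evaluating $f$ is an efficient oracle test, so Assumption 8 transfers the conclusion to $f_k$.

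Thus $\mathbb E\,P_{f_k,\omega}(\mathcal A)=1-o(1)$. Together with (S.10), this gives

$$
\mathbb E\,\mathrm{TV}(\hat P,P_{f_k,\omega})\ge1-o(1).
$$

The sequence of values of $\omega$ was arbitrary, so the bound is uniform in $\omega$. Averaging over $\omega$ and using (S.9) completes the proof. ∎

### S.1.7 Proof of Corollary 10

The box has $d_p\le(\Delta+2)p$ coordinates. For all $v,\theta',\theta''$,

$$
|\log P_{\theta'}(v)-\log P_{\theta''}(v)|\le2d_p\|\theta'-\theta''\|_\infty. \tag{S.11}
$$

Take a net of $\mathcal B_p$ of radius $1/(2d_pn)$. Its log-cardinality is $O(p\log p)$. Define the affinity

$$
\alpha(\theta')=\sum_v\{P_{\theta'}(v)P_\theta(v)\}^{1/2}.
$$

Then $\mathbb E_\theta\exp[\{\ell(\theta')-\ell(\theta)\}/2]=\alpha(\theta')^n$ and $\alpha(\theta')^2\le1-\mathrm{TV}(P_{\theta'},P_\theta)^2$.

Apply Markov's inequality and a union bound over the net. By (S.11), moving to the nearest net point changes both $\ell$ and $2n\log\alpha$ by at most $1$. Hence, with probability at least $1-e^{-p}$, simultaneously for all $\theta'\in\mathcal B_p$,

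$$
\ell(\theta')-\ell(\theta)\le n\log\{1-\mathrm{TV}(P_{\theta'},P_\theta)^2\}+O(p\log p). \tag{S.12}
$$

A maximum likelihood estimate satisfies $\ell(\hat\theta)\ge\ell(\theta)$. For a posterior draw, let $Z$ be the marginal likelihood. The part of $\mathcal B_p$ within $1/(2d_pn)$ of $\theta$ has prior mass $e^{-O(p\log p)}$. Therefore (S.11) gives $\log Z\ge\ell(\theta)-O(p\log p)$. The posterior mass of $\{\theta':\ell(\theta')<\log Z-p\}$ is at most $e^{-p}$.

In both cases, $\ell(\hat\theta)\ge\ell(\theta)-O(p\log p)$ with probability tending to one. Since $p\log p=o(n)$, inequality (S.12) yields both assertions of (a).

For (b), Theorem 9 gives $\mathrm{TV}(P_{\hat\theta},P_\theta)\to1$ in probability. Since $\max_{\mathcal B_p}\ell\ge\ell(\theta)$, inequality (S.12) implies that, with probability tending to one,

$$
\mathrm{gap}(\hat\theta)\ge-\log\{1-\mathrm{TV}(P_{\hat\theta},P_\theta)^2\}-o(1).
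$$

The right-hand side tends to infinity in probability. ∎
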